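# Lower Bounds for Discrete Model-Based Diffusion and Priority-Based Search in Multi-Robot Task Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Model-Based Diffusion (Discrete MBD), introduced by Lee, Vielmetti, Wang, and Panagou, schedules robot coalitions through a priority encoding in which every sample is feasible. Its convergence guarantee uses exponentially many evaluations. We show that this guarantee cannot be improved to a constant-factor approximation with a polynomial budget, even with adaptive noise schedules. Any optimizer that sees only makespans in this encoding, and treats the robot labels of each task symmetrically, has worst-case ratio $\Omega(\sqrt{R/\ln(QR)})$ with $R$ identical robots and $Q$ evaluations. With multi-skill robots the ratio is $\Omega(R/\ln(QR))$. We also prove a converse to the convergence guarantee for every cost function. It assumes that ties go to the earliest sample and that each batch has at least two samples, and it applies where the guarantee is nontrivial. In that setting, with a polynomial budget and sufficiently many identical tasks that each need $w$ robots, the converse shows that the ratio of Discrete MBD is $\min\{w,R/w\}$ up to a logarithmic factor.

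## I. Introduction

Robot teams must often decide, with little computation time, which robots serve each task and in which order. In multi-robot task allocation (MRTA) with tight coordination, a task starts only when its whole coalition is present. Two tasks can therefore run together only if their coalitions are disjoint.

Lee et al. [1] address this problem with Discrete MBD, a training-free optimizer, and a priority encoding derived from random keys [2]. They prove convergence to a global minimizer, but for $R$ robots and $T$ tasks their bound needs at least on the order of $T^{RT}$ evaluations. They observe that sample efficiency drops on larger problems, note that some plans may have no encoding, and propose adaptive noise schedules as future work. This leaves open what a smaller budget can guarantee.

Earlier lower bounds do not settle the question. The makespan analyses of evolutionary algorithms in [3], [4] concern jobs that occupy one machine. The sampling bias of redundant encodings is studied in [5]. Black-box complexity [6] gives bounds for unbiased algorithms [7], [8] and elitist ones [9], and density-of-states bounds are known for the Metropolis algorithm [10]. The bounds in [8] hold for every function, but only for operators with one parent. The reverse transition of Discrete MBD depends on two points, changes with time, and need not be reversible.

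We show that the obstacle is the rarity of disjoint coalitions. Our contributions are the following.

- For every cost function, we bound the probability that Discrete MBD reaches a rare set in terms of the number of distinct cost values (Theorem 1). We assume earliest-sample tie-breaking and batches of size at least two. The bound applies where the guarantee of [1] is nontrivial.
- On every single-skill instance with identical robots in each species and large coalitions, we show that no label-blind optimizer outperforms one robot per species until its budget passes an explicit threshold (Theorem 2). This class of optimizers includes Discrete MBD with adaptive schedules.
- For the same optimizers, we give multi-skill instances with ratio $\Omega(R/\ln(QR))$ (Theorem 3).
- Under the assumptions of Theorem 1, we determine the ratio of Discrete MBD on sufficiently many identical tasks, for every coalition size up to $R/2$ and up to a factor logarithmic in the budget and instance size (Theorem 4).

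## II. Preliminaries

Let $\mathcal X=\{0,\dots,K-1\}^N$ with $N\ge2$, let $\mu$ be the uniform distribution on $\mathcal X$, and let $J:\mathcal X\to\mathbb R$ be a cost. For a kernel $P$, we write $Pf(x)=\sum_yP(x,y)f(y)$ and $\nu P(y)=\sum_x\nu(x)P(x,y)$.

### A. Discrete Model-Based Diffusion

**Assumption 1** (as in [1]). The schedule $a:[0,1]\to(0,1]$ is nonincreasing and $L$-Lipschitz, and it equals $1$ exactly at $0$. We write $a_{\min}=a(1)$.

For $M$ denoising steps, set
$$\epsilon_i=1-a(i/M),\qquad \beta_i=\frac{\epsilon_i-\epsilon_{i-1}}{1-\epsilon_{i-1}},\qquad \xi_i=\frac{\beta_i}{\epsilon_i}\le1 .$$
Let $\Phi_i$ and $q_i$ be the kernels that independently redraw each coordinate uniformly with probability $\epsilon_i$ and $\beta_i$, respectively. They are symmetric, and $\Phi_i=q_i\Phi_{i-1}=\Phi_{i-1}q_i$.

Discrete MBD draws $x^{(M)}\sim\mu$. For $i=M,\dots,1$, with $x=x^{(i)}$, it proceeds as follows.

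*(a) Sample.* Draw $Z_1,\dots,Z_{S_1}$ independently from $\Phi_i(x,\cdot)$.

*(b) Denoise.* Independently for $k=1,\dots,S_2$, choose one of these samples $z$ with probability proportional to $e^{-J(z)/\lambda}$. Draw $Y_k$ from the posterior $y\mapsto q_i(x,y)\Phi_{i-1}(y,z)/\Phi_i(x,z)$.

*(c) Select.* Let $x^{(i-1)}$ be a cheapest entry of the list $Z_1,\dots,Z_{S_1},Y_1,\dots,Y_{S_2}$.

The output is $x^{(0)}$, and the budget is $Q=M(S_1+S_2)$. Since [1] leaves ties unspecified, some of our results use the following convention.

**Assumption 2.** $S_1\ge S_2\ge2$, and step (c) takes the earliest cheapest entry.

### B. The Convergence Guarantee

Let $\gamma_N=\int_0^1(1-a(\tau))^Nd\tau$, $\rho=N^2L/a_{\min}$, and $\eta=\rho^{S_2}/M^{S_2-1}$. For $S_1\ge S_2\ge1$, Theorem 1 of [1] states that the output is a minimizer with probability at least
$$\Big(1-(1-\gamma_N/K^N)^{S_1M}\Big)\max\{0,1-\eta\}.\tag{1}$$

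We use one fact from the proof of [1, Lemma 2]. For every $z$, the posterior has independent coordinates, and each agrees with $x$ with probability at least $1-\xi_i$. Hence the list in step (c) contains no copy of $x$ with probability at most
$$\min\{1,N\epsilon_i\}^{S_1}(N\xi_i)^{S_2}\le(N^2\beta_i)^{S_2}\le(\rho/M)^{S_2}.$$
It follows that
$$\Pr(\text{the cost increases at some step})\le\eta.\tag{2}$$

## III. A Converse for Generic Optimization

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Lambda=\ln(NQ)$. Fix any cost $J$, any $\lambda>0$, and an integer $m\ge0$. Let $\zeta$ be the probability, for $x\sim\mu$, that $J$ has more than $m$ distinct values below $J(x)$. Then every $\mathcal A\subseteq\mathcal X$ satisfies*
$$\Pr(x^{(0)}\in\mathcal A)\le\eta+\zeta+e^{-\Lambda}+\mu(\mathcal A)\exp\Big(3m\Lambda+\frac{C}{a_{\min}}\big(\sqrt{N\Lambda^3}+\Lambda^3\big)\Big),\tag{3}$$
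*where $C$ is an absolute constant.*

The proofs of all results are given in Section VII.

**Role of the cost values:** Each strict improvement concentrates the output by at most a factor polynomial in $NQ$. All moves between points of equal cost together contribute only the second term in the exponent. This includes the moves guided by the reverse transition.

**Comparison with the guarantee:** Both (1) and (3) need $\eta<1$ to be nontrivial. Suppose the schedule is fixed, $\eta\to0$, $K\ge2$, and $Q$ is polynomial in $N$. Then the success probability tends to zero on every cost with a unique minimizer and $o(N/\ln N)$ values, however those values are arranged.

## IV. Lower Bounds for Heterogeneous MRTA

**Problem setup:** Each of $R$ robots has a depot, a speed, and a vector of skill levels. Each of $T$ tasks has a location, a duration $\delta_j>0$, and requirements $w_{jb}$, not all zero, which the summed levels of its coalition must meet in each skill $b$. Travel is Euclidean. The makespan is the time at which the last robot is back at its depot, and $\mathrm{OPT}$ is its minimum.

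**Priority-based encoding:** In [1], a point $x$ gives each robot-task pair a priority in $\{0,\dots,T-1\}$, so $N=RT$ and $K=T$. We call the $R$ priorities of a task its *column*. The decoder has four steps.

1. For each task, scan the robots by increasing priority value, with ties broken by index. Add each robot that reduces the unmet requirement.
2. If robots have several skills, prune redundant members.
3. Order the tasks by the mean priority of their coalitions, with ties broken by index.
4. Let every robot follow this order, and start each task as early as possible.

The cost $J(x)$ is the resulting makespan. The plans that the encoding omits do not affect the optimum.

**Proposition 1.** *For every feasible instance with $T\ge2$, $\min_xJ(x)=\mathrm{OPT}$.*

Our main example is the instance $I(R,T,w)$. It has $R$ identical robots and $T$ unit-duration tasks at their common depot, each needing $w$ robots. Here $\mathrm{OPT}=\lceil T/\lfloor R/w\rfloor\rceil$, so
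$$Tw/R\le\mathrm{OPT}\le3Tw/R\qquad\text{for }T\ge R.\tag{4}$$

### A. Large Coalitions

Consider a randomized optimizer that accesses $J$ through $Q$ evaluations and returns one of the evaluated points. Let $\sigma$ be a map that permutes the entries within each column, with a separate permutation for each. We call the optimizer *label-blind* if, for every such $\sigma$ and every cost $J'$, its query sequence on $J'\circ\sigma^{-1}$ has the same law as the image under $\sigma$ of its query sequence on $J'$. This is a weak form of the unbiasedness of [7].

Discrete MBD is label-blind for all $M$, $S_1$, $S_2$, and $\lambda$, and for every tie rule based on list positions. It remains so if these parameters and the noise levels adapt to observed costs and Hamming distances. The cross-entropy, sequential Monte Carlo, and rounded diffusion baselines of [1] are also label-blind, when they initialize and mutate all variables alike.

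**Theorem 2.** *Consider a feasible instance in which species $b$ consists of $n_b$ robots with a common depot and speed, each having only skill $b$, at level one. Suppose every nonzero requirement $w_{jb}$ is at least $w_b\ge1$, and let*
$$p=\sum_b\binom{n_b-w_b}{w_b}\Big/\binom{n_b}{w_b}\le\sum_be^{-w_b^2/n_b}.$$
*Let $\mathrm{OPT}_1$ be the optimum of the collapsed instance, which has one robot per species and all nonzero requirements equal to one. With probability at least $1-Q(T-1)p$, any label-blind optimizer returns a makespan of at least*
$$\mathrm{OPT}_1\ge k\,(\mathrm{OPT}-\delta_{\max}-2\tau_{\max}).\tag{5}$$
*Here $k=\min_{w_{jb}>0}\lfloor n_b/w_{jb}\rfloor$, $\delta_{\max}$ is the longest duration, and $\tau_{\max}$ is the longest depot-to-task travel time.*

The locations and durations in Theorem 2 are arbitrary. On $I(R,R,w)$ with $w=\lceil\sqrt{2R\ln(QR)}\rceil\le R$, it gives ratio at least $R/(3w)=\Omega(\sqrt{R/\ln(QR)})$ with probability at least $1-1/(QR)$.

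**Sharpness of the threshold:** For a fixed schedule and fixed batch sizes, the next result shows that Discrete MBD first beats the serial plan on $I(R,T,w)$ at budget $1/p$, up to a factor polynomial in $R$ and $T$.

**Proposition 2.** *Let Assumptions 1 and 2 hold. On $I(R,T,w)$ with $T\ge8R$ and $w\le R/2$,*
$$1-\eta-e^{-\gamma_1Mp/2}\le\Pr\big(J(x^{(0)})<T\big)\le Q(T-1)p .$$

**Multi-skill robots:** Several skills per robot allow a larger gap.

**Theorem 3.** *Let $g,T\ge1$ and $R\ge g(3T+1)$. There is a multi-skill instance with $R$ robots, $T$ unit tasks, at most $T+1$ skills, no travel, and $\mathrm{OPT}=1$, on which any label-blind optimizer returns makespan $T$ with probability at least $1-QTe^{-g/8}$.*

Taking $g=\lceil16\ln(QR)\rceil$ and $T$ maximal gives ratio $\Omega(R/\ln(QR))$. For polynomial budgets and no travel, this is tight up to the logarithm, because every point satisfies $J(x)\le\sum_j\delta_j\le R\cdot\mathrm{OPT}$.

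### B. All Coalition Sizes

When $w\ll\sqrt R$, disjoint coalitions are common and Theorem 2 says nothing. Theorem 1 still applies, because the makespan takes few values.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\Lambda=\ln(RTQ)$. There is a constant $C_0$, depending only on $a_{\min}$, with the following property. Run Discrete MBD on $I(R,T,w)$ with $w\le R/2$ and $T\ge C_0R\Lambda^3$, and let $r=J(x^{(0)})/\mathrm{OPT}$. Then each statement below holds with probability at least $1-\eta-3e^{-\Lambda}$:*

*(A) $r\le\min\{15w,\ R/w\}$.*

*(B) $r\ge\frac1{39}\min\{w/\Lambda,\ R/w\}$.*

*(C) $r\ge w/384$, provided that $\Lambda\le R/(9000w^2)$.*

**Effect of the budget:** The ratio is thus $\min\{w,R/w\}$ up to a factor $O(\Lambda)$. The factor is constant unless $w^2$ is within a factor $O(\Lambda)$ of $R$. Bound (A) is already met by the random initial point. For fixed $w$ and $T=R^5$, some budgets exponential in $R$ therefore improve on one random sample by at most an absolute constant factor.

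**Remark 1.** These instances are hard because the decoder forms coalitions without regard to availability. Suppose it instead gave each task, in order, the $w$ robots that become free first, as in list scheduling [11]. By induction, the $t$-th task of $I(R,T,w)$ would finish by time $\lceil t/\lfloor R/w\rfloor\rceil$, so every sample would be optimal.

## V. Numerical Examples

The following numbers are evaluations of Theorem 2, not simulations.

**At the scale of [1]:** The largest experiments in [1] use $R=T=50$ and $Q=350\cdot2048$. On $I(50,50,25)$, the optimum is $25$ and $1/p=\binom{50}{25}>1.26\cdot10^{14}$. With that budget, every label-blind optimizer returns the fully serial makespan $50$ with probability above $1-3\cdot10^{-7}$.

**At a larger scale:** On $I(10^4,100,10^3)$, the optimum is $10$ and $p\le e^{-100}$. Even after $10^{30}$ evaluations, the returned makespan is $100$ with probability above $1-10^{-11}$.

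The benchmarks of [1] have few robots per species, and our bounds make no claim about those particular instances.

## VI. Conclusions

The priority encoding contains an optimal plan whenever $T\ge2$, but no label-blind search over it guarantees a constant approximation with a polynomial budget. Adaptive noise schedules do not remove this limit. An improvement must change the decoder or use moves that link a robot's priorities across tasks.

Two questions remain for small coalitions. Theorems 1 and 4 do not cover runs with $\eta\ge1$ or other tie rules. They also do not determine the ratio with random travel times, where the makespan takes many values.

## VII. Appendix

We begin with three supporting lemmas. Write $s=S_1$, $\ell=\ln(es)$, and
$$d_i=\min\big\{Ns\beta_i,\ \xi_i\ell+2\sqrt{N\beta_i\xi_i\ell}\big\}.$$

**Lemma 1.** *Let Assumption 1 hold and $N\beta_i\le1/2$. Fix the state $x$ at step $i$. For $f:\mathcal X\to[0,1]$, put $F=\Phi_{i-1}f$ and $\bar F=\Phi_if(x)$.*

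*(A) $\sum_{y\ne x}q_i(x,y)|F(y)-\bar F|\le d_i(\bar F+1/s)$.*

*(B) If $d_i\le1/4$, then $|\bar F-F(x)|\le V:=\sum_yq_i(x,y)|F(y)-F(x)|\le4d_i(F(x)+1/s)$.*

*(C) If $\mathcal E$ is an event determined by $Z_1,\dots,Z_s$, then*
$$\sum_{y\ne x}\big|\Pr(\mathcal E,Y_1=y)-\Pr(\mathcal E)q_i(x,y)\big|\le2d_i .$$
*Moreover, $\Pr(Y_1=y)\le s\,q_i(x,y)$ for all $y$.*

*Proof.* (A) Write $q=q_i(x,\cdot)$ and $\phi=\Phi_i(x,\cdot)$. The sum is at most $\sum_{y\ne x}q(y)\le N\beta_i$, which handles the first term in $d_i$.

For the second term we may assume $\bar F>0$. The distribution $\nu=\phi f/\bar F$ satisfies $\mathrm{KL}(\nu\|\phi)\le\ln(1/\bar F)$. Viewed as a channel from $z$ to $y$, the posterior maps $\phi$ to $q$ and $\nu$ to $\hat q=qF/\bar F$.

We use the standard comparison with an erasure channel (see [12]). By Section II-B, the posterior can be simulated from $(I,z_I)$, where the set $I$ contains each coordinate independently with probability $\xi_i$ and is independent of $z$. Let $c_r$ be the term of coordinate $r$ in the chain rule for $\mathrm{KL}(\nu\|\phi)$. Since $\phi$ is a product measure, convexity gives $\mathrm{KL}(\nu_I\|\phi_I)\le\sum_{r\in I}c_r$. Averaging over $I$ and applying data processing yields
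$$\kappa:=\mathrm{KL}(\hat q\|q)\le\xi_i\ln(1/\bar F).$$

Put $h=|\sqrt{\hat q}-\sqrt q|$. Then $\sum_yh(y)^2\le\kappa$ and $|\hat q-q|\le h^2+2h\sqrt q$. By Cauchy–Schwarz,
$$\sum_{y\ne x}|\hat q(y)-q(y)|\le\kappa+2\sqrt{N\beta_i\kappa}.$$
Multiplying by $\bar F$ and using $\bar F\ln(1/\bar F)\le\bar F\ln s+1/s\le(\bar F+1/s)\ell$ proves (A).

(B) The first inequality holds because $\bar F=q_iF(x)$. By (A),
$$V\le d_i(\bar F+1/s)+N\beta_i|\bar F-F(x)|\le d_i(F(x)+1/s)+\tfrac34V .$$

(C) Let $Z_*$ be the sample used to draw $Y_1$. A union bound gives $\Pr(\mathcal E,Z_*=z)=s\phi(z)f(z)$ for some $f$ with values in $[0,1]$. Then $\Pr(\mathcal E,Y_1=y)=s\,q(y)F(y)$ and $s\bar F=\Pr(\mathcal E)\le1$. The claims follow from (A) and $F\le1$. ∎

Breaking priority ties by index makes coalitions nonuniform. The next lemma shows that this can only make disjointness less likely.

**Lemma 2.** *Take $k$ independent exchangeable priority vectors for $n$ robots. Let $\mathcal L_j$ consist of the first $w$ robots under the $j$-th vector, with ties broken by index. Then*
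$$\Pr(\mathcal L_1,\dots,\mathcal L_k\text{ are pairwise disjoint})\le\prod_{t=1}^{k-1}\frac{\binom{n-tw}{w}}{\binom nw}\le\exp\Big(-\binom k2\frac{w^2}{n}\Big),$$
*where the product is read as zero if $kw>n$.*

*Proof.* Assume $kw\le n$. A *shift* replaces $r+1$ by $r$ in a set that contains $r+1$ but not $r$. Call a nonnegative function on sets of a fixed size *shifted* if no shift decreases it.

The law of $\mathcal L_j$ is shifted. Indeed, if $r+1\in\mathcal L_j$ and $r\notin\mathcal L_j$, these two robots have different priorities. Exchanging the two priorities preserves probability. It also exchanges their places in the scan and moves no other robot, because no index lies between them.

Let $f$ and $f'$ be shifted functions on $v$-sets and $w$-sets, and put $G(A)=\sum_{B\cap A=\emptyset}f'(B)$. Shifting $A$ transposes $r$ and $r+1$ in every set $B$ of this sum. That either fixes $B$ or undoes a shift, so $G$ does not increase.

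Under componentwise comparison of their sorted elements, the $v$-sets form a distributive lattice whose cover relations are the shifts. The FKG inequality [13] implies that oppositely monotone functions on a finite distributive lattice are nonpositively correlated under the uniform measure. Hence
$$\sum_{A\cap B=\emptyset}f(A)f'(B)\le\Big(\sum f\Big)\cdot\operatorname{mean}(G)=\frac{\binom{n-v}{w}}{\binom nw}\sum f\sum f' .$$
The function $U\mapsto\sum_{A\sqcup B=U}f(A)f'(B)$ is again shifted, term by term. Induction on $k$ gives the first bound. The second holds because the $t$-th factor is at most $(1-tw/n)^w$. ∎

**Lemma 3.** *On $I(R,T,w)$ with $T\ge R\ge2w$:*

*(A) $\mu(J\ge15Tw^2/R)\le Re^{-15Tw^2/R}$.*

*(B) $\mu(J\le h)\le T^T\exp\big(-\frac{Tw^2}{2R}(T/h-1)\big)$ for $0<h\le T$.*

*(C) $\mu\big(J<Tw^2/(128R)\big)\le2e^{-T/64}$ if $16\le w\le\sqrt R$.*

*(D) $\mu(J<T)\ge p/2$ if $T\ge8R$, where $p=\binom{R-w}{w}/\binom Rw$.*

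*Proof.* Here $J$ is the length of a longest *chain*, meaning a subsequence of the task order in which consecutive coalitions intersect. Given the multiset of priorities in every column, the task order is fixed and the columns are independent and uniformly permuted.

Let $u_j$ count the entries of column $j$ that are at most its $w$-th smallest entry. Call the column *untied* if $u_j=w$. Given the multisets, the coalition of an untied column is a uniform $w$-set.

Write the priorities of a column as $\lfloor TU_r\rfloor$ with independent uniform $U_r\in[0,1)$. The difference of order statistics $U_{(w+t)}-U_{(w)}$ has the law of $U_{(t)}$. Therefore
$$\mathbb Eu_j\le w+\sum_{t\ge1}\Pr(U_{(t)}<1/T)= w+\frac RT\le2w,\qquad\Pr(u_j=w)\ge\Big(1-\frac1T\Big)^R\ge\frac14.\tag{6}$$

(A) Given the multisets, coalition $j$ meets any fixed $w$-set with probability at most $wu_j/R$. A given set of $h$ tasks thus forms a chain with conditional probability at most $R\prod_j(wu_j/R)$, where the factor $R$ compensates for the first task. By independence and (6), $\mu(J\ge h)\le R\binom Th(2w^2/R)^h$. For $h=\lceil15Tw^2/R\rceil$, this is at most $R(2e/15)^h\le Re^{-h}$.

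(B) There are at most $T^T$ assignments of finishing times in $\{1,\dots,\lfloor h\rfloor\}$. In each, at least $\frac T2(T/h-1)$ pairs of tasks share a time. Tasks that share a time have disjoint coalitions. Apply Lemma 2 to each time, use independence of the columns, and take a union bound.

(C) By (6) and Hoeffding's inequality [14], at least $T/8$ columns are untied, except with probability $e^{-T/32}$. Condition on such multisets, and reveal the untied coalitions in task order, in phases $t=0,1,\dots$.

Let $n=\lceil R/w\rceil$. Phase $t$ starts with a set $A$ of $n$ robots that cannot begin a further task before time $t$, and with $A'=\emptyset$. For $t=0$, the set $A$ is arbitrary. A task *succeeds* if its coalition meets $A$ and has at least $w/2$ members outside $A'$. Such a task finishes at time $t+1$ or later, and we add its members to $A'$. Once $|A'|\ge n$, the next phase starts with $n$ of these robots.

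Within a phase $|A'|<R/w$. By Markov's inequality, each task succeeds with conditional probability at least $1-1/e-2/w\ge1/2$. Hence there are at least $T/32$ successes, except with probability $e^{-T/64}$. A phase contains at most $\lceil2n/w\rceil\le4R/w^2$ successes, and $J$ is at least the number of phases that contain one. This proves (C).

(D) Each column is tied with probability at most $R/T\le1/8$. With probability at least $1/2$, fewer than $T/4$ columns are tied. Some two consecutive tasks are then both untied. Their coalitions are disjoint with probability $p$, in which case no chain has length $T$. ∎

### Proof of Theorem 1

We may assume $\eta<1$. Then $N^2\beta_i\le\rho/M<1$, so Lemma 1 applies.

We first bound $D=\sum_id_i$, using $\beta_i\le(\epsilon_i-\epsilon_{i-1})/a_{\min}$. The steps with $\epsilon_i\le1/(Ns)$ contribute at most $1/a_{\min}$. Over the other steps, comparison with integrals gives $\sum\xi_i\le(1+\ln(Ns))/a_{\min}$ and $\sum\beta_i/\sqrt{\epsilon_i}\le2/a_{\min}$. Since $\ell\le1+\ln(Ns)\le2\Lambda$,
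$$D\le\frac6{a_{\min}}\big(\Lambda^2+\sqrt{N\Lambda}\big).\tag{7}$$

**(Step 1) Moves of equal cost are nearly reversible.** Let $E(x)=\{y:J(y)=J(x)\}$ and $\theta_i(x)=\Phi_i(x,E(x))$. For $t\in[0,1]$, define
$$\pi(t)=\Big(\sum_{k=0}^{s-1}(1-t)^k\Big)^{-1},\qquad\psi(t)=(1-t)^s\pi(t)=\pi(t)-t .$$
The function $\pi$ is nondecreasing and $\psi$ is nonincreasing, so both are $1$-Lipschitz. Also $\max\{t,1/s\}\le\pi(t)\le1$. Put $\pi_i=\pi\circ\theta_i$ and $\psi_i=\psi\circ\theta_i$, and note that $\pi_0\equiv1$.

At step $i$ from state $x$, let $\tilde y$ be the first entry of $Z_1,\dots,Z_s,Y_1,x$ that lies in $E(x)$. Let $\tilde P_i(x,\cdot)$ be its law. The event $\mathcal E$ that no $Z_k$ lies in $E(x)$ has probability $\psi_i(x)/\pi_i(x)$. For $y\in E(x)\setminus\{x\}$,
$$\tilde P_i(x,y)=\frac{\Phi_i(x,y)}{\pi_i(x)}+\Pr(\mathcal E,Y_1=y).$$
For the same $y$, define
$$H_i(x,y)=\frac{\Phi_i(x,y)+q_i(x,y)\min\{\psi_i(x),\psi_i(y)\}}{\pi_i(x)} .$$
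These entries sum to at most $(\theta_i(x)+\psi_i(x))/\pi_i(x)=1$. Put the remaining mass on $H_i(x,x)$. Since $\pi_i(x)H_i(x,y)$ is symmetric, $\pi_iH_i=\pi_i$.

Suppose $d_i\le1/4$. Lemma 1(C), together with Lemma 1(B) for $f=q_i\mathbf 1_{E(x)}$, gives
$$\sum_{y\ne x}|\tilde P_i(x,y)-H_i(x,y)|\le2d_i+\sum_{y\in E(x)}q_i(x,y)\frac{|\theta_i(y)-\theta_i(x)|}{\pi_i(x)}\le10d_i .$$
This also bounds the total variation distance between the two rows. Lemma 1(B) for $f=\mathbf 1_{E(x)}$ gives $|\theta_i(x)-\theta_{i-1}(x)|\le8d_i\pi_{i-1}(x)$, so $\pi_i\le e^{8d_i}\pi_{i-1}$.

Set $A_i=\min\{\tilde P_i,H_i\}$ entrywise if $d_i\le1/4$, and $A_i=0$ otherwise. In both cases,
$$\sum_yA_i(x,y)\ge1-10d_i,\qquad\pi_iA_i\le e^{8d_i}\pi_{i-1}.\tag{8}$$

**(Step 2) Few steps deviate from these kernels.** After step $i$, toss a coin that succeeds with probability $A_i(x,\tilde y)/\tilde P_i(x,\tilde y)$. Call the step *exceptional* if the coin fails or if both $Y_1$ and $Y_2$ differ from $x$.

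Given $Z_1,\dots,Z_s$ and $Y_1$, we have $Y_2\ne x$ with probability at most $\min\{1,N\xi_i\}$. By Lemma 1(C) and $N^2\beta_i\le1$,
$$\Pr(Y_1\ne x,\ Y_2\ne x)\le(N\beta_i+2d_i)\min\{1,\sqrt{N\xi_i}\}\le3d_i .$$
Given the past, step $i$ is therefore exceptional with probability at most $13d_i$. The number $W$ of exceptional steps satisfies $\mathbb Ee^W\le e^{13(e-1)D}\le e^{23D}$. Thus $\Pr(W>23D+\Lambda)\le e^{-\Lambda}$.

Call a step *free* if it is not exceptional and leaves the cost unchanged. In a free step, the algorithm selects the earliest list entry in $E(x)$, and one of $Y_1,Y_2$ equals $x$. The selected point is therefore $\tilde y$. It follows that a free step from $x$ to $y$ has probability at most $A_i(x,y)$.

By (2), except with probability $\eta+\zeta$, the cost never increases and it decreases at most $m$ times. So, except with probability $\eta+\zeta+e^{-\Lambda}$, at most $k=\lfloor m+23D+\Lambda\rfloor$ steps are not free.

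**(Step 3) Summing over paths.** By Lemma 1(C), the full transition kernel of step $i$ satisfies $P_i\le s\Phi_i+sS_2q_i$. Both $\Phi_i$ and $q_i$ are doubly stochastic, and $1/s\le\pi\le1$. Hence $\pi_iP_i\le c\,\pi_{i-1}$ with $c=s^2(1+S_2)$. Also $\mu\le sK^{-N}\pi_M$.

Fix a set of $j$ steps. Use this bound at those steps and (8) at the others. The probability that exactly those steps are not free and that $x^{(0)}=y$ is then at most $sK^{-N}e^{8D}c^j$. Since $\sum_{j\le k}\binom Mjc^j\le(1+Mc)^k\le Q^{3k}$,
$$\Pr(x^{(0)}\in\mathcal A)\le\eta+\zeta+e^{-\Lambda}+\mu(\mathcal A)\,s\,e^{8D}Q^{3k}.$$
Substituting (7) gives (3). ∎

### Proof of Proposition 1

Take an optimal plan and shrink each coalition until it is inclusion-minimal. The start times remain feasible by the triangle inequality. List the tasks by start time, so that every route follows the list. Reversing time gives another optimal plan, which follows the reversed list.

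In one of these two lists, some adjacent pair of tasks has increasing indices. Assign the levels $0,\dots,T-2$ along that list, with this pair sharing a level. Give each coalition member the level of its task, and give all other robots priority $T-1$ for that task.

The decoder scans the members first. By minimality, each member is indispensable for some skill, so it is added and never pruned. No other robot is added, and the mean priorities reproduce the list. The earliest start times then give makespan $\mathrm{OPT}$. ∎

### Proof of Theorem 2

**(Step 1)** Let $\Gamma$ be the group that permutes priorities within each species, separately in each column. Coalition $j$ consists of the first $w_{jb}$ robots of each species $b$. Its mean priority is $\Gamma$-invariant, and so is the task order. Let $\bar J(x)\ge\mathrm{OPT}_1$ be the makespan of the collapsed instance under this order. Then $\bar J$ is $\Gamma$-invariant.

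Call $x$ *linked* if, for every $b$, any two tasks that are consecutive among those needing skill $b$ share a robot of species $b$. Each decoded route is a subsequence of a collapsed route, so $J\le\bar J$ by the triangle inequality. If $x$ is linked, every timing constraint of the collapsed plan is also a constraint of the decoded plan. Hence $J(x)=\bar J(x)$ for linked $x$.

**(Step 2)** Run the optimizer on $\bar J$. By label-blindness, each query has a $\Gamma$-invariant law. Given its orbit, the task order is fixed, and the priority vectors of the task-species pairs are independent and exchangeable. By Lemma 2 with $k=2$, applied to the first $w_b$ robots of each species, the query fails to be linked with probability at most $(T-1)p$.

With probability at least $1-Q(T-1)p$, all queries are therefore linked. On this event, the run on $J$ with the same random seed receives the same answers and returns the same point. Its cost is at least $\mathrm{OPT}_1$.

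**(Step 3)** We obtain (5) by tour splitting, as in [15]. Divide an optimal collapsed schedule into $k$ equal time windows. Form $k$ disjoint subteams, each with $\lfloor n_b/k\rfloor\ge\max_jw_{jb}$ robots of species $b$. Each subteam serves the tasks that start in one window, with start times translated so that the window begins at $\tau_{\max}$. This plan is feasible by the triangle inequality. Thus $\mathrm{OPT}\le\mathrm{OPT}_1/k+\delta_{\max}+2\tau_{\max}$. ∎

### Proof of Proposition 2

The upper bound is Theorem 2 with $\mathrm{OPT}_1=T$. For the lower bound, let $B=\{J=T\}$, the set of maximal cost. Suppose the cost never increases and $x^{(0)}\in B$. Then all iterates and all samples lie in $B$, so every step selects $Z_1$.

As in the expander-walk argument [16], this event has probability at most $\prod_i\|\mathbf 1_B\Phi_i\mathbf 1_B\|$, with operator norms in $L^2(\mu)$. On the orthogonal complement of the constants, the eigenvalues of $\Phi_i$ lie in $[0,1-\epsilon_i]$. By Lemma 3(D), the $i$-th norm is at most $1-\epsilon_i+\epsilon_i\mu(B)\le1-\epsilon_ip/2$. The claim follows from $\sum_i\epsilon_i\ge M\gamma_1$ and (2). ∎

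### Proof of Theorem 3

Task $j$ requires level $3g$ in skill $j$. The $g$ robots of lowest index are generalists, with level one in each of these $T$ skills. Each skill also has $3g$ specialists of level one. Any remaining robots have only an unused skill. Using the specialists alone gives $\mathrm{OPT}=1$.

Run the optimizer on the constant cost $T$. Every column of every query is then exchangeable. Coalition $j$ consists of the first $3g$ of the $4g$ robots that have skill $j$. If priority ties were broken at random, its number of generalists would be hypergeometric with mean $3g/4$. Breaking ties by index can only increase that number. By Hoeffding's inequality for sampling without replacement [14], the number is at most $g/2$ with probability at most $e^{-g/8}$.

Except with probability $QTe^{-g/8}$, every coalition of every query thus contains a majority of the generalists. Any two such coalitions intersect, so every query has true cost $T$. On this event, the run on $J$ with the same random seed is identical. ∎

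### Proof of Theorem 4

Since $N=RT$ and $\Lambda^3\le T/(C_0R)$, we can choose $C_0\ge400$ so that the second term in the exponent of (3) is at most $T/200$. Lemma 3(A) gives
$$\mu(J\ge15Tw^2/R)\le e^{-\Lambda}.\tag{9}$$

(A) Combine (2), (9), the bound $J\le T$, and (4).

(B) Apply Theorem 1 with $m=T$, $\zeta=0$, and $\mathcal A=\{J\le h\}$, where $T/h=1+12R\Lambda/w^2$. Lemma 3(B) gives $\mu(\mathcal A)\le e^{-5T\Lambda}$, so the last term of (3) is at most $e^{-T\Lambda}$. Outside $\mathcal A$, (4) gives
$$r>\frac1{3(w/R+12\Lambda/w)}\ge\frac1{39}\min\{R/w,\ w/\Lambda\}.$$

(C) Since $r\ge1$, we may assume $w\ge16$. Apply Theorem 1 with $m=\lfloor15Tw^2/R\rfloor$ and $\mathcal A=\{J<Tw^2/(128R)\}$. The cost takes positive integer values, so $\zeta\le e^{-\Lambda}$ by (9). The hypothesis gives $w\le\sqrt R$ and $3m\Lambda\le T/200$. By Lemma 3(C), the last term of (3) is at most $2e^{-T/64+T/100}\le e^{-\Lambda}$. Outside $\mathcal A$, (4) gives $r\ge w/384$. ∎
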